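\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\IMSE}{\operatorname{IMSE}}

\title{\bf Efficient Estimation of Conditional Copulas without Knowing the Copula Family}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Semiparametric estimators of a conditional copula are accurate when the copula family is chosen correctly and biased when it is not. Nonparametric estimators avoid the choice at the price of a larger variance. We determine when this price has to be paid. Suppose that the conditional copula is $\alpha$-smooth in $p$ covariates and belongs to an unknown $k$-parameter family that is $\gamma$-smooth in its parameter. No list of candidate families is given, and the conditional margins are also unknown. We construct a rank-based estimator which, if $k<p$ or $\gamma>\alpha$, is asymptotically as accurate as the best estimator that is told the family. This holds for the conditional copula itself, Kendall's tau and Spearman's rho. The condition is sharp: if $k\ge p$ and $\gamma\le\alpha$, the exact local minimax risk for tau and rho is the fully nonparametric one. When no family fits, the estimator retains the accuracy of nonparametric smoothing.
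\end{abstract}

\noindent{\it Keywords:} adaptive estimation, empirical checkerboard copula, conditional dependence measures, semiparametric efficiency

\section{Introduction}

The strength of dependence between two responses often changes with covariates. Let $Y=(Y_1,Y_2)$ have conditional law $P_x$ given $X=x\in[0,1]^p$, with continuous margins $F_{1x},F_{2x}$. The conditional copula $C_x$ is defined by
\[
P(Y_1\le y_1,Y_2\le y_2\mid X=x)=C_x\big(F_{1x}(y_1),F_{2x}(y_2)\big)
\]
(Patton, 2006). Conditional Kendall's tau and Spearman's rho are functionals of $C_x$.

Semiparametric methods place $C_x$ in a parametric family and estimate the parameter as a function of $x$. Acar et al.\ (2011) use local likelihood with known margins, Abegaz et al.\ (2012) allow unknown margins, and Muia (2026) gives uniform convergence rates. In this literature the family is either given or selected from a finite list. Nonparametric methods need no family; see Gijbels et al.\ (2011), Veraverbeke et al.\ (2011) and Derumigny and Fermanian (2019). Their variance is that of a local empirical copula or a local rank correlation, even when a family does hold.

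Our starting point is Lu and Ghosh (2023), who propose a checkerboard Bernstein estimator in order to avoid family selection, and who measure what this costs. In their first comparison, the integrated mean square error for Kendall's tau (times 100) is $0.570$ for local likelihood with the correct family, $5.389$ with a wrong family, and $2.892$ with no family. Can a method that uses no family do as well as one that uses the correct family? Without covariates it cannot, since the unknown family may run in the least favorable direction.

In this paper, we show that covariates change the answer. For a $k$-parameter family of smoothness $\gamma$ and a conditional copula of smoothness $\alpha$ in $x$, knowledge of the family has no first-order value precisely when
\begin{equation}\label{cond}
k<p\qquad\text{or}\qquad\gamma>\alpha .
\end{equation}
The families in common use are infinitely differentiable in their parameters, so they satisfy (\ref{cond}). Theorem \ref{t1} gives an oracle inequality under (\ref{cond}). Theorem \ref{t2} shows that the exact minimax risks with known and unknown family then coincide. Theorem \ref{t3} is the converse.

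This is adaptation in the sense of Stein (1956) and Bickel (1982). The closest result we know is that of Linton and Xiao (2007), whose regression estimator adapts to an unknown error density. There the family is a location family, and its shape is learned from residuals. A copula family has no such structure, so the curve or surface that it traces among all copulas has to be learned. Linear versions of this idea underlie multiresponse shrinkage (Breiman and Friedman, 1997) and envelopes (Cook et al., 2010). Rates of convergence for composite functions are studied by Juditsky et al.\ (2009) and Baraud and Birg\'e (2014). We also borrow binning from Brown et al.\ (2010) and aggregation on held-out data from Nemirovski (2000). The main new step is Lemma \ref{l3}.

\section{Models for Conditional Copula with an Unknown Family}

We observe $n$ i.i.d.\ copies of $(X,Y)$, where $X$ has density $f$. Fix $\alpha>0$, $\gamma>1$ and an exponent $\beta$, which governs the margins, such that
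\begin{equation}\label{beta}
0<\beta\le\min(1,\alpha/2),\qquad \frac1{2\beta}<\frac1\alpha+\frac1p .
\end{equation}
Such a $\beta$ exists whenever $\alpha\le2$ or $p\le2$. Put
\[
h=n^{-1/(2\alpha+p)},\qquad \eps=h^\alpha,\qquad\text{so that } n\eps^2=h^{-p}.
\]
The letter $K$ denotes constants. We write $a\lesssim a'$ if $a\le(\log n)^Ka'$ for large $n$, and $a\ll a'$ if $a\le n^{-1/K}a'$ for large $n$. All bounds are uniform over the laws considered. The $\alpha$-H\"older norm controls the derivatives up to order $r=\lceil\alpha\rceil-1$ and the H\"older constant of exponent $\alpha-r$ of the last one. Adjoints are denoted by $\top$.

Let $\Theta\subset\R^k$ be compact and convex, and let $\Theta_0$ be a compact subset of its interior. A family of copulas $C^0_\theta$ with densities $c^0_\theta$, defined for $\theta$ near $\Theta$, is called \emph{regular} if the following hold.
\begin{itemize}
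\item[(R1)] The map $\theta\mapsto\sqrt{c^0_\theta}$ is one-to-one and $C^1$ into $L_2$. For $u\in(0,1)^2$, $c^0_\theta(u)$ is positive, jointly continuous, and $C^1$ in $u$.
\item[(R2)] For $j=1,2$, $E_\theta[(\partial_j\log c^0_\theta)^2\mid U_j=u]\le K\{u(1-u)\}^{-2}$. For $a\in C_c^\infty(0,1)$, the map $\theta\mapsto a(u_j)\partial_j\sqrt{c^0_\theta}$ is continuous into $L_2$.
\item[(R3)] The efficient information $I(\theta)$ is nonsingular.
\end{itemize}
Here $I(\theta)$ is the covariance matrix of the part of the score for $\theta$ that is orthogonal to $\mathcal T_\theta$, the closed span in $L_2(C^0_\theta)$ of the \emph{marginal scores} $\partial_j\{a(u_j)c^0_\theta\}/c^0_\theta$, $a\in C_c^\infty(0,1)$. This is the usual setting for copula models with unknown margins (Bickel et al., 1993, Section 4.7; Segers et al., 2014).

Fix a regular family $C^0$. The estimator will not depend on it. With $d_H$ the $L_2$ distance between root densities, our assumptions are as follows.
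\begin{itemize}
\item[(A1)] $1/K\le f\le K$ and $|f(x)-f(x')|+d_H(P_x,P_{x'})\le|x-x'|^\beta\log n$.
\item[(A2)] $C_x$ has a density $c_x$, and $x\mapsto c_x\in L_1$ has $\alpha$-H\"older norm at most $\log n$. Each $C_x$ is $C^2$ on $(0,1)^2$, with
\begin{equation}\label{second}
|\partial_j\partial_lC_x(u)|\le\{u_j(1-u_j)u_l(1-u_l)\}^{-1/2}\log n .
\end{equation}
\item[(A3)] $C_x=C^*_{\theta(x)}$ for some $\theta(\cdot):[0,1]^p\to\Theta_0$ and some copula family $(C^*_\theta)_{\theta\in\Theta}$. As maps from $\Theta$ to $L_1$, its density $c^*$ has $\gamma$-H\"older norm at most $\log n$, and $c^*-c^0$ has $C^1$ norm at most $1/\log n$.
\end{itemize}
Bound (\ref{second}) is the condition of Omelka et al.\ (2009), which allows tail dependence. One may read (A3) with $C^*=C^0$. The neighborhood of $C^0$ is there to make the results uniform in the family.

The target is $\Psi_x=\Psi(C_x)$, with values in a separable Hilbert space $\HH$. The three \emph{basic targets} are the copula itself, with $\HH=L_2([0,1]^2)$, Kendall's tau and Spearman's rho. Write $\psi^0(\theta)=\Psi(C^0_\theta)$, $\psi^*(\theta)=\Psi(C^*_\theta)$ and
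\[
\IMSE=E\int\|\hat\Psi_x-\Psi_x\|^2dx,\qquad
\sigma^2(\theta)=\tr\{\dot\psi^0(\theta)I(\theta)^{-1}\dot\psi^0(\theta)^\top\}.
\]
Thus $\sigma^2$ is the semiparametric variance bound when the family is known.

Divide $[0,1]^p$ into $N=b^{-p}$ cubic \emph{cells} of side $b$, with centers $x_i$, and put $\ell=n/N$. By (\ref{beta}) we can choose $b$ so that
\begin{equation}\label{b}
b^{2\beta}+1/\ell\ll\eps .
\end{equation}
In particular $b\ll h$. Let $\|v\|_N^2=N^{-1}\sum_i\|v_i\|^2$, and write $\Psi$ also for the vector $(\Psi_{x_i})$. For $2b\le t\le1/3$, the \emph{$t$-blocks} form a fixed product partition of the cube into unions of cells, with sides in $[t,3t]$.

Let $C_i^\#$ be the empirical checkerboard copula of the responses in cell $i$, that is, the bilinear interpolation of their empirical copula. We require the following of the target.
\begin{itemize}
\item[(A4)] The map $x\mapsto\Psi_x$ has $\alpha$-H\"older norm $\lesssim1$. There is a statistic $R_i$ of the ranks in cell $i$ such that, for cell sample sizes of at least $\ell/\log^2n$,
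\[
\|ER_i-\Psi_{x_i}\|\ll\eps,\qquad E\|R_i-ER_i\|^2\lesssim n^\kappa/\ell .
\]
When (A3) holds, $\psi^*$ has $\gamma$-H\"older norm $\lesssim1$ and $\psi^*\to\psi^0$ in $C^1$.
\end{itemize}
For the basic targets, (A4) holds automatically with $\kappa=0$ (Lemma \ref{l1}). The statistic $R_i$ is then $C_i^\#$, the sample Kendall's tau, or Spearman's rho of $C_i^\#$.

We now define the estimator. Let $\mathcal S$ be a list of $\lesssim1$ nonrandom $N\times N$ smoothing matrices, each of operator norm $\lesssim1$. Local polynomial smoothers on a grid of bandwidths are an example. Split the data into samples $0,1,2,3$, indicated by superscripts. Samples $0,2,3$ have size $\lfloor n/\log n\rfloor$, and sample $1$ contains the rest. Statistics of cells with fewer than two points are set to zero.

\medskip\noindent\emph{Step 1: pilot.} For a degree $s$, compute the checkerboard moments
\[
Z_i=\Big(\int u_1^{m_1}u_2^{m_2}\,dC_i^\#\Big)_{1\le m_1,m_2\le s}.
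\]
Fit polynomials of degree $s$ to the $Z_i^{(0)}$ by least squares on each $t$-block. Call the result $\tilde\mu(x)$.

\medskip\noindent\emph{Step 2: index.} Give cell $i$ an index $\xi_i$ of one of two kinds.
\begin{itemize}
\item[(I)] $\xi_i=\tilde\mu(x_i)$.
\item[(II)] Let $\Gamma$ be the set of points of $(b/n)\mathbb Z^p$ on the boundaries of the $t'$-blocks. Let $\xi_i$ be the first $x\in\Gamma$ with $|\tilde\mu(x)-\tilde\mu(x_i)|\le\varrho$. If there is none, let $\xi_i=x_i$.
\end{itemize}
Divide the index space into cubic \emph{bins} of side $w$.

\medskip\noindent\emph{Step 3: regression.} For each occupied bin $B$, multiply the vector $(1\{\xi_i\in B\})_i$ entrywise by each coordinate of $Z^{(1)}_i$ and by each monomial in $\xi_i$ of degree at most $s$. Apply $S\in\mathcal S$ to all these vectors. Regress $(R_i^{(2)})$ on the resulting vectors by least squares, with coefficients in $\HH$. The fitted vector is a \emph{candidate}.

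\medskip\noindent\emph{Step 4: selection.} Form the candidates for all $S\in\mathcal S$, all $s\le\log\log n$, both kinds of index, and all admissible $t,t',\varrho,w$ among the powers of two in $[1/n,1]$. Add the candidates $SR^{(1)}$. Select the candidate closest to $R^{(3)}$ in $\|\cdot\|_N$. Extend it to all $x$ by an affine least squares fit on each $(b\log n)$-block. Finally, project each value on a closed convex set that contains the $\Psi_x$ and has diameter at most $n$. This defines $\hat\Psi_x$.

\medskip
When the target is the copula, we project on the set of copulas, so that $\hat\Psi_x$ is a genuine copula. The responses enter only through their ranks within cells. Neither $k$ nor $\gamma$ is used.

The benchmark is the risk that $S$ would have if every cell supplied an unbiased estimate attaining the variance bound of the correct family:
\[
\mathcal R(S)=\|S\Psi-\Psi\|_N^2+\frac1n\sum_i(S^\top S)_{ii}\frac{\sigma^2(\theta(x_i))}{f(x_i)} .
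\]

\begin{theorem}\label{t1}
There is $\kappa_0=\kappa_0(\alpha,\gamma,k,p)>0$ such that, under (A1), (A2) and (A4) with $\kappa\le\kappa_0$, the following hold uniformly in $S\in\mathcal S$.

(a) If (A3) holds, and $k<p$ or $\gamma>\alpha$, then
\[
\IMSE\le(1+o(1))\,\mathcal R(S)+o\big(\eps^2+n^{-1}\tr S^\top S\big).
\]

(b) Whether or not (A3) holds,
$\IMSE\le(1+o(1))\,E\|SR^{(1)}-\Psi\|_N^2+o(\eps^2)$.
\end{theorem}

\noindent\textbf{Remark}: For the usual smoothers with bandwidth of order $h$, the remainder in (a) is $o(\eps^2)$. No nondegeneracy of $\theta(\cdot)$ is assumed. It may have critical points or be constant on parts of the cube.

\medskip
Next we compare with all estimators that know the family. Let $\Psi$ be a basic target and $\alpha$ an integer. Suppose that $\theta\mapsto c^0_\theta$ is $C^\infty$ into $L_1$ and that the $C^0_\theta$ satisfy (\ref{second}) with a constant in place of $\log n$. Fix a positive $\beta$-H\"older density $f$, a $C^\infty$ map $\theta_0$ from the cube into the interior of $\Theta_0$, and $Q>0$. Let $\mathcal P_n(C^*)$ consist of the laws with design density $f$ that satisfy (A1)--(A3) with family $C^*$, together with
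\[
\sup_x|\theta(x)-\theta_0(x)|\le\frac1{\log n},\qquad
\int\big\|D^\alpha\{\Psi_x-\psi^0(\theta_0(x))\}\big\|^2dx\le Q .
\]
Here $D^\alpha$ is the array of all $p^\alpha$ partial derivatives of order $\alpha$. With $C^*$ ranging over the families allowed in (A3), define
\[
r_n^{\rm known}=\sup_{C^*}\inf_{\hat\Psi}\sup_{\mathcal P_n(C^*)}\IMSE,\qquad
r_n^{\rm unknown}=\inf_{\hat\Psi}\sup_{C^*}\sup_{\mathcal P_n(C^*)}\IMSE .
\]
The constant of Pinsker (1980) at variance level $v$ is
\[
\mathsf P(v)=\inf_{t>0}\,(Qt^{2\alpha}+vJt^{-p}),\qquad
J=(2\pi)^{-p}\int_{\R^p}(1-|\omega|^\alpha)_+^2\,d\omega .
\]

\begin{theorem}\label{t2}
Let $v_{\rm eff}=\int\sigma^2(\theta_0(x))/f(x)\,dx$. For all $k$ and all $\gamma>1$,
\[
\eps^{-2}r_n^{\rm known}\to\mathsf P(v_{\rm eff}).
\]
If $k<p$ or $\gamma>\alpha$, then also $\eps^{-2}r_n^{\rm unknown}\to\mathsf P(v_{\rm eff})$. This limit is attained by the estimator above, with a list $\mathcal S$ that does not depend on $C^0,\theta_0,f,Q,k$ or $\gamma$.
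\end{theorem}

For the converse, let $\varphi_\theta$ be the influence function of the ordinary rank estimator of $\Psi$ at $C=C^0_\theta$. Up to centering, it is
\[
\Big(1\{U\le u\}-\sum_j\partial_jC(u)1\{U_j\le u_j\}\Big)_{u\in(0,1)^2}
\]
for the copula, $12$ times the integral of this over $u$ for rho, and $8C(U)-4U_1-4U_2$ for tau. Put $\sigma^2_{\rm np}(\theta)=E_\theta\|\varphi_\theta\|^2$.

\begin{theorem}\label{t3}
Let $k\ge p$ and $\gamma\le\alpha$, and let $\theta_0$ be one-to-one with differential of rank $p$. With $v_{\rm np}=\int\sigma_{\rm np}^2(\theta_0(x))/f(x)\,dx$,
\[
\liminf\eps^{-2}r_n^{\rm unknown}\ge\mathsf P(v_{\rm np}).
\]
For tau and rho the limit equals $\mathsf P(v_{\rm np})$, and the estimator of Theorem \ref{t2} attains it.
\end{theorem}

\noindent\textbf{Remark}: For $\gamma<\alpha$, the families used in the proof converge to $C^0$ in $\gamma$-H\"older norm. The case $\gamma=\alpha$ uses the factor $\log n$ in (A3).

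\section{Illustrations}

\emph{The Clayton model.} The simulations of Lu and Ghosh (2023) have $p=k=1$ and a Clayton family with positive parameter. This family is regular and infinitely differentiable in its parameter. For $p=1$, the single choice $b\asymp n^{-1/2}$ satisfies (\ref{b}) with $\beta=1/2$ for every $\alpha\ge1$. Hence one estimator attains the Clayton bound on Clayton data, and the Gaussian or Frank bound on data from those families, without using any of their formulas.

\emph{Size of the gain.} Let $c^0_\theta(u)=1+\theta g(u_1)g(u_2)$, where $g$ is smooth on $[0,1]$, $\int g=0$ and $\int g^2=1$. At $\theta=0$ the efficient score is $g(u_1)g(u_2)$. The influence function of Kendall's tau is $\frac23g_0(u_1)g_0(u_2)$, with $g_0(u)=\sqrt3(2u-1)$. Therefore
\[
\sigma^2_{\rm np}(0)=\tfrac49,\qquad\sigma^2(0)=\tfrac49\Big(\int gg_0\Big)^4 .
\]
So the ratio between the risks in Theorems \ref{t3} and \ref{t2} can be arbitrarily large.

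\emph{A gain in rate.} The variance of $R_i$ does not appear in Theorem \ref{t1}(a), even when $\kappa>0$. Let $\Psi$ be the copula density, in $L_2$ of a closed square inside $(0,1)^2$. Assume the smoothness statements in (A4), and let $c_x$ have $r$ bounded derivatives in $u$ near that square. Take $R_i$ to be the convolution of $dC_i^\#$ with a smooth compactly supported kernel of order $r$ and bandwidth $\delta=\eps^{2/r}$. By Lemma \ref{l1} and integration by parts, its bias is $\lesssim\delta^r+\delta^{-2}(b^{2\beta}+1/\ell)$ and its variance is $\lesssim\delta^{-4}/\ell$. For large $r$, (A4) thus holds with $\kappa\le\kappa_0$. The density is then estimated with the risk $\mathcal R(S)$ of the known family, of order $n^{-2/(2+p/\alpha)}$ for bounded H\"older norms. The usual nonparametric order at this smoothness is the larger $n^{-2/(2+p/\alpha+2/r)}$.

\section{Concluding Remarks}

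Under (\ref{cond}), the fact that some parametric family holds is as useful, to first order, as knowing which one. There are two separate reasons. If $\gamma>\alpha$, the family can be learned faster than the covariate effect. If $k<p$, nearly the same copula recurs along curves in the covariate space, and these repetitions can be pooled. If neither holds, a perturbation of the conditional copula can be absorbed into the family.

The results are asymptotic. They do not say at what sample size the gain appears, and the sample splitting was chosen for ease of proof. The benchmark is the bound for unknown margins, which is the relevant one when the margins may be as rough as the dependence. Condition (\ref{beta}) excludes cases in which $\alpha$ and $p$ are both large. Covering them would require a higher-order correction within cells.

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

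Abegaz, F., Gijbels, I. and Veraverbeke, N. (2012). Semiparametric estimation of conditional copulas. \emph{J. Multivariate Anal.} 110.

Acar, E., Craiu, R. and Yao, F. (2011). Dependence calibration in conditional copulas: a nonparametric approach. \emph{Biometrics} 67.

Baraud, Y. and Birg\'e, L. (2014). Estimating composite functions by model selection. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 50.

Belitser, E. and Levit, B. (1995). On minimax filtering over ellipsoids. \emph{Math. Methods Statist.} 4.

Bickel, P. (1982). On adaptive estimation. \emph{Ann. Statist.} 10.

Bickel, P., Klaassen, C., Ritov, Y. and Wellner, J. (1993). \emph{Efficient and Adaptive Estimation for Semiparametric Models}. Johns Hopkins University Press.

Breiman, L. and Friedman, J. (1997). Predicting multivariate responses in multiple linear regression. \emph{J. Roy. Statist. Soc. B} 59.

Brown, L., Cai, T. and Zhou, H. (2010). Nonparametric regression in exponential families. \emph{Ann. Statist.} 38.

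Brudnyi, Yu. and Ganzburg, M. (1973). On an extremal problem for polynomials in $n$ variables. \emph{Math. USSR Izv.} 7.

Chamberlain, G. (1987). Asymptotic efficiency in estimation with conditional moment restrictions. \emph{J. Econometrics} 34.

Cook, R., Li, B. and Chiaromonte, F. (2010). Envelope models for parsimonious and efficient multivariate linear regression. \emph{Statist. Sinica} 20.

Derumigny, A. and Fermanian, J.-D. (2019). On kernel-based estimation of conditional Kendall's tau: finite-distance bounds and asymptotic behavior. \emph{Depend. Model.} 7.

DeVore, R. and Lorentz, G. (1993). \emph{Constructive Approximation}. Springer.

Gassiat, E. and Stoltz, G. (2024). The van Trees inequality in the spirit of H\'ajek and Le Cam. \emph{Statist. Sci.} 39.

Gijbels, I., Veraverbeke, N. and Omelka, M. (2011). Conditional copulas, association measures and their applications. \emph{Comput. Statist. Data Anal.} 55.

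Juditsky, A., Lepski, O. and Tsybakov, A. (2009). Nonparametric estimation of composite functions. \emph{Ann. Statist.} 37.

Linton, O. and Xiao, Z. (2007). A nonparametric regression estimator that adapts to error distribution of unknown form. \emph{Econometric Theory} 23.

Lu, L. and Ghosh, S. K. (2023). Nonparametric estimation of conditional copula using smoothed checkerboard Bernstein sieves. arXiv:2311.02808.

Muia, M. (2026). Uniform asymptotic theory for local likelihood estimation of covariate-dependent copula parameters. arXiv:2601.01345.

Nemirovski, A. (2000). Topics in non-parametric statistics. \emph{Lecture Notes in Math.} 1738.

Omelka, M., Gijbels, I. and Veraverbeke, N. (2009). Improved kernel estimation of copulas: weak convergence and goodness-of-fit testing. \emph{Ann. Statist.} 37.

Patton, A. (2006). Modelling asymmetric exchange rate dependence. \emph{Internat. Econom. Rev.} 47.

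Pinsker, M. (1980). Optimal filtering of square-integrable signals in Gaussian noise. \emph{Probl. Inf. Transm.} 16.

Segers, J., van den Akker, R. and Werker, B. (2014). Semiparametric Gaussian copula models: geometry and efficient rank-based estimation. \emph{Ann. Statist.} 42.

Stein, C. (1956). Efficient nonparametric testing and estimation. \emph{Proc. Third Berkeley Symp.} 1.

Veraverbeke, N., Omelka, M. and Gijbels, I. (2011). Estimation of a conditional copula and association measures. \emph{Scand. J. Statist.} 38.

\endgroup

\section*{Appendix}

We condition on the cell to which each observation belongs. By Chernoff's bound, outside an event of probability $n^{-4}$, cell $i$ contains $(1+o(1))\ell f(x_i)$ points of sample 1 and $(1+o(1))\ell f(x_i)/\log n$ points of each other sample. The loss is at most $n^2$, so such events can be ignored. The responses are now independent, and those in cell $i$ have law $\bar P_i$, the $f$-weighted average of $P_x$ over the cell.

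Let $\mu(x)$, $q^0(\theta)$ and $q^*(\theta)$ be the moment vectors of Step 1 for $C_x$, $C^0_\theta$ and $C^*_\theta$. Let $\Sigma(C)$ be the covariance matrix under $C$ of the functions
\[
\phi_g(u)=g(u)+\sum_j\int\partial_jg(v)1\{u_j\le v_j\}\,dC(v),
\]
where $g$ ranges over the monomials of Step 1. Constants may depend on $s$, which is fixed unless stated otherwise.

\medskip\noindent\underline{Three lemmas}

\begin{lemma}\label{l1}
Assume (A1) and (A2), and let cell $i$ contain $\nu\ge\ell/\log^2n$ points. Then
\[
\|EC_i^\#-C_{x_i}\|_\infty\lesssim b^{2\beta}+1/\ell,\qquad
E\|C_i^\#-EC_i^\#\|_\infty^2\le K/\nu,
\]
$|EZ_i-\mu(x_i)|\ll\eps$, and $\nu\operatorname{Cov}Z_i=\Sigma(C_{x_i})+o(1)$. The basic targets satisfy (A4) with $\kappa=0$.
\end{lemma}

\begin{proof}
Put $m_j=u_j(1-u_j)$. By concavity, at the point $(1-t)u+tv$ this quantity is at least $(1-t)m_j$. Taylor's formula with integral remainder and (\ref{second}) therefore give
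\begin{equation}\label{taylor}
|C_x(v)-C_x(u)-\nabla C_x(u)\cdot(v-u)|\lesssim\sum_j(v_j-u_j)^2/m_j .
\end{equation}
Let $\Delta$ be a second difference of $x\mapsto C_x$ with step $t$ in a coordinate direction. Then $\|\Delta\|_\infty\lesssim t^{2\beta}$, and $\Delta$ also satisfies (\ref{taylor}). Moving $u_j$ by $t^\beta\sqrt{m_j}$ in the direction of $1/2$ yields $\sqrt{m_j}\,|\partial_j\Delta(u)|\lesssim t^\beta$. Marchaud's inequality for moduli of smoothness states that $\omega_1(g,b)\le Kb\{\|g\|_\infty+\int_b^1\omega_2(g,t)t^{-2}dt\}$ (DeVore and Lorentz, 1993, Chapter 2). Applied in each coordinate of $x$, it gives
\begin{equation}\label{grad}
\sqrt{m_j}\,|\partial_jC_x(u)-\partial_jC_{x_i}(u)|\lesssim b^\beta\qquad(x\text{ in cell }i).
\end{equation}

Let $\bar C$ be the copula of $\bar P_i$. By convexity, $d_H(P_x,\bar P_i)\le\delta:=Kb^\beta\log n$ on the cell. If some $m_j\le\delta^2$, any two copulas differ at $u$ by at most $2\delta^2$. Otherwise let $y_j$ be a $u_j$-quantile of the $j$th margin of $\bar P_i$, and put $v_j(x)=F_{jx}(y_j)$. The cell averages of $v(x)$ and $C_x(v(x))$ are $u$ and $\bar C(u)$. Both $|\sqrt{v_j}-\sqrt{u_j}|$ and $|\sqrt{1-v_j}-\sqrt{1-u_j}|$ are at most $\delta$, so $|v_j-u_j|\le K\delta\sqrt{m_j}$. By (\ref{taylor}) and (\ref{grad}),
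\[
|C_x(v(x))-C_x(u)-\nabla C_{x_i}(u)\cdot(v(x)-u)|\lesssim b^{2\beta},
\]
and the linear term averages to zero. The weighted centroid of the cell is within $\lesssim b^{1+\beta}$ of $x_i$. So the cell average of $C_x(u)$ differs from $C_{x_i}(u)$ by $\lesssim b^{\alpha\wedge2}+b^{1+\beta}\lesssim b^{2\beta}$. Hence $\|\bar C-C_{x_i}\|_\infty\lesssim b^{2\beta}$.

At an interior point $u$ of the $1/\nu$-grid, $EC_i^\#(u)=E\bar C(V_1,V_2)$. Here $V_j$ is the $(\nu u_j)$th order statistic of the $j$th coordinates of $\nu-1$ draws from $\bar C$. It has mean $u_j$ and variance at most $m_j/\nu$. Replace $\bar C$ by $C_{x_i}$ and apply (\ref{taylor}). Since copulas are Lipschitz, the bias bound follows for all $u$. Integration by parts gives the bound for $EZ_i$.

The distance $\|C_i^\#-\bar C\|_\infty$ is at most $K/\nu$ plus three times the Kolmogorov distance between $\bar P_i$ and the empirical law. This gives the variance bound. Up to $O(1/\nu)$, $Z_i$ is a V-statistic with bounded kernel and influence functions $\phi_g$. Thus $\nu\operatorname{Cov}Z_i=\Sigma(\bar C)+o(1)$. As a function of the law of $Y$, $\Sigma$ is the integral of a bounded kernel against a power of that law. It is therefore Lipschitz in total variation, and $\bar C$ may be replaced by $C_{x_i}$.

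Kendall's tau is a bounded quadratic form in the law of $Y$. So $\tau(\bar P_i)$ differs from the cell average of $\tau(P_x)$ by $O(\delta^2)$, and this average is within $\lesssim b^{2\beta}$ of $\tau(P_{x_i})$. The sample tau is unbiased for $\tau(\bar P_i)$, with variance $O(1/\nu)$. The smoothness statements in (A4) hold because the basic targets are bounded affine or quadratic maps on $L_1$.
\end{proof}

The next lemma combines the tangent space calculation of Bickel et al.\ (1993) with the idea of approaching efficiency through more and more moments (Chamberlain, 1987).

\begin{lemma}\label{l2}
The matrix $\Sigma_\theta=\Sigma(C^0_\theta)$ is invertible, and $I_s(\theta)=\dot q^{0\top}\Sigma_\theta^{-1}\dot q^0$ increases to $I(\theta)$ uniformly on $\Theta$ as $s\to\infty$. For each large $s$ and all large $n$,
\begin{equation}\label{embed}
|\theta-\theta'|\le K|q^*(\theta)-q^*(\theta')|\qquad(\theta,\theta'\in\Theta).
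\end{equation}
\end{lemma}

\begin{proof}
Write $c=c^0_\theta$. If $g$ is a combination of our monomials and $\phi_g$ is constant, then $\partial_1\partial_2g=0$, so $g=0$. This proves invertibility.

For centered $e\in L_2(c)$ put $a_j(t)=E[e\,1\{U_j\le t\}]$. Then
\begin{equation}\label{pair}
E[e\phi_g]=\int ge\,c+\sum_j\int\partial_jg(u)\,a_j(u_j)\,c(u)\,du .
\end{equation}
For $e=\partial_1(ac)/c$ we have $a_1=a$ and $a_2=0$, and (\ref{pair}) vanishes by integration by parts. The same holds for the second margin.

Conversely, suppose that (\ref{pair}) vanishes for our monomials, for all $s$. It always vanishes for polynomials in one variable. Hence it vanishes for all $g\in C^1([0,1]^2)$, which means that $e=\sum_j(a_j'+a_j\partial_j\log c)$. By (R2) and Hardy's inequality, the $j$th summand has $L_2(c)$ norm at most $K\|a_j'\|_2$. Since $a_j(0)=a_j(1)=0$, we can approximate $a_j$ by elements of $C_c^\infty(0,1)$ in this norm, so $e\in\mathcal T_\theta$. Thus the centered $\phi_g$ span a dense subspace of the centered functions orthogonal to $\mathcal T_\theta$.

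The score for $\theta$ is orthogonal to functions of one coordinate, so $\dot q^0$ is its covariance with the $\phi_g$. Therefore $I_s$ is the covariance of its projection on their span, and $I_s\uparrow I$. Each $I_s$ is continuous. For a fixed vector $z$, $z^\top I(\theta)z$ is an infimum over combinations of marginal scores of functions that are continuous in $\theta$, by (R1) and (R2). It is thus upper semicontinuous, and Dini's theorem gives uniform convergence.

For large $s$, $\dot q^0$ consequently has rank $k$ on $\Theta$. So $q^0$ satisfies (\ref{embed}) for all pairs within some fixed distance, and this persists as $s$ grows. The remaining pairs lie in a compact set, and each is separated by some moment. Hence $q^0$ satisfies (\ref{embed}) for large $s$. So does $q^*$, because $q^*-q^0\to0$ in $C^1$ on the convex set $\Theta$.
\end{proof}

Fix such an $s\ge\max(\alpha,\gamma)$ and define
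\[
\Lambda(\theta)=(\dot q^{*\top}\Sigma_\theta^{-1}\dot q^*)^{-1}\dot q^{*\top}\Sigma_\theta^{-1},\qquad
A(\theta)=\dot\psi^*(\theta)\Lambda(\theta).
\]
These are bounded, and $\Lambda\dot q^*$ is the identity. Uniformly in $\theta$, $A$ converges to a continuous function, and
\begin{equation}\label{sig}
\tr A\Sigma_\theta A^\top\to\sigma_s^2(\theta):=\tr\dot\psi^0I_s^{-1}\dot\psi^{0\top}.
\end{equation}

Take $t\asymp h$ in Step 1. Since $b\ll h$, the least squares weights are $O((b/h)^p)$, so the pilot has bias $\lesssim\eps$. One observation changes $C_i^\#$ by $O(1/\nu)$. It therefore changes each coefficient of the fit, in coordinates rescaled to the block, by $\lesssim\eps^2$. A block contains $\lesssim\eps^{-2}$ observations. By McDiarmid's inequality, outside an event of probability $n^{-4}$,
\begin{equation}\label{pilot}
\sup_x|\tilde\mu(x)-\mu(x)|\lesssim\eps .
\end{equation}

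\begin{lemma}\label{l3}
Assume (A1)--(A4), (\ref{cond}) and (\ref{pilot}). There are $\kappa_0(\alpha,\gamma,k,p)>0$ and a nonrandom choice of the kind of index and of $t',\varrho,w$ with the following properties. The number of occupied bins is $\lesssim n^{-2\kappa_0}h^{-p}$. For each occupied bin $B$ there are $\theta_B\in\Theta_0$ and an $\HH$-valued polynomial $\pi_B$ of degree at most $s$ such that, whenever $\xi_i\in B$,
\[
|\theta(x_i)-\theta_B|\ll1,\qquad
\|\Psi_{x_i}-A(\theta_B)\mu(x_i)-\pi_B(\xi_i)\|\ll\eps .
\]
\end{lemma}

\begin{proof}
Let $\theta_B=\theta(x_i)$ for one cell with $\xi_i\in B$, and put $G_B=\psi^*-A(\theta_B)q^*$. This function has $\gamma$-H\"older norm $\lesssim1$, and $\dot G_B(\theta_B)=0$. We must approximate $G_B(\theta(x_i))$.

\smallskip\noindent\emph{Case 1: $\gamma>\alpha$.} Use index (I) and $w\asymp\eps^{1/\gamma'}$, where $\max(1,\alpha)<\gamma'<\gamma$. Then $\eps\ll w$ and $w^\gamma\ll\eps$. On a cube of side $w^{1/(\alpha\wedge1)}$ the pilot varies by $\lesssim w$. So the number of occupied bins is $\lesssim w^{-p/(\alpha\wedge1)}\ll h^{-p}$, because $\gamma'(\alpha\wedge1)>\alpha$. By (\ref{embed}), $|\theta(x_i)-\theta_B|\lesssim w$ within a bin.

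Write $\Lambda=\Lambda(\theta_B)$. The map $\Lambda q^*$ has the identity as its derivative at $\theta_B$. On a ball of radius $(\log n)^{-K}$ it therefore has an inverse with $\gamma$-H\"older norm $\lesssim1$. Let $H$ be the Taylor polynomial of degree $\lceil\gamma\rceil-1$ of $G_B\circ(\Lambda q^*)^{-1}$ at $\Lambda q^*(\theta_B)$. It has no linear term, so its gradient is $\lesssim w$ at distance $\lesssim w$ from that point. With $\pi_B(\xi)=H(\Lambda\xi)$, (\ref{pilot}) gives
\[
\|G_B(\theta(x_i))-\pi_B(\xi_i)\|\lesssim w^\gamma+w\eps\ll\eps .
\]

\noindent\emph{Case 2: $k<p$ and $1<\gamma\le\alpha$.} Let $d=\lceil k\alpha\rceil$ and $M=n^\eta$, with $\eta>0$ small. Use index (II) with
\[
t'\asymp Mh,\qquad\varrho\asymp M^{3\alpha}\eps,\qquad w\asymp hM^{-1/(2dp)} .
\]
We claim that $\xi_i\in\Gamma$ for all cells outside a set of $t'$-blocks of total volume at most $KM^{-1/d}$.

Group the blocks into boxes with sides of order $M^2h\ll1$. Fix a box and a point $x_0$ in it, and put $\Lambda=\Lambda(\theta(x_0))$. By (\ref{embed}), $\theta(x)$ stays within $\lesssim M^2h$ of $\theta(x_0)$ on the box. In this range the derivative of $\Lambda q^*$ is close to the identity, so
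\begin{equation}\label{chart}
|\mu(x)-\mu(x')|\le K|\Lambda\mu(x)-\Lambda\mu(x')|
\end{equation}
on the box. Let $T:\R^p\to\R^k$ be the Taylor polynomial of $\Lambda\mu$ at $x_0$ of degree $\lceil\alpha\rceil-1$. Its error on the box is $\lesssim M^{2\alpha}\eps$.

Since $k<p$, there is a nonzero polynomial vector field $V$ of degree at most $d$ with $DT\cdot V\equiv0$. Indeed, let $r$ be the rank of $DT$ over the field of rational functions. If $r=0$, take a constant field. Otherwise take the signed maximal minors of an $r\times(r+1)$ submatrix of rank $r$, and set the other components to zero.

Choose a component $V_j\not\equiv0$. Rescale the box to the unit cube and normalize so that $\sup|V_j|=1$. The gradient of $V_j$ is then bounded by a constant. So every closed block on which $V_j$ has a zero lies in $\{|V_j|\le K/M\}$. A polynomial of degree at most $d$ with supremum norm one on $[0,1]^p$ has modulus at most $\delta$ on a set of volume at most $4p\delta^{1/d}$ (Brudnyi and Ganzburg, 1973). These exceptional blocks therefore fill a fraction at most $KM^{-1/d}$ of the box.

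In any other block, follow the flow of $V$ from $x_i$. The $j$th coordinate moves monotonically, with speed bounded away from zero, so the flow reaches a boundary point $x'$ of the block. Since $T$ is constant along the flow, (\ref{chart}) gives $|\mu(x')-\mu(x_i)|\lesssim M^{2\alpha}\eps$. Rounding $x'$ to $\Gamma$ changes $\mu$ by $\lesssim1/n$. By (\ref{pilot}), the rounded point meets the tolerance $\varrho$. This proves the claim.

At most $Kw^{1-p}/t'\le Kw^{-p}/M$ bins meet $\Gamma$, and at most $Kw^{-p}M^{-1/d}$ meet exceptional blocks. Hence at most $Kh^{-p}M^{-1/(2d)}$ bins are occupied.

For every cell, (\ref{embed}) and (\ref{pilot}) give $|\theta(\xi_i)-\theta(x_i)|\lesssim\varrho$. If $\xi_i\in B$, both values are within $\lesssim w+\varrho$ of $\theta_B$. Since $\dot G_B(\theta_B)=0$,
\[
\|G_B(\theta(x_i))-G_B(\theta(\xi_i))\|\lesssim(w+\varrho)^{(\gamma-1)\wedge1}\varrho\ll\eps
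\]
for small $\eta$. Finally, $G_B(\theta(x))=\Psi_x-A(\theta_B)\mu(x)$ has $\alpha$-H\"older norm $\lesssim1$ as a function of $x$. Its Taylor polynomial $\pi_B$ at a point of $B\cap[0,1]^p$ approximates it on that set to within $\lesssim w^\alpha\ll\eps$.
\end{proof}

\noindent\underline{Proof of Theorem \ref{t1}}

\begin{proof}
We may assume that $\kappa_0<p/(2\alpha+p)$. Consider Step 4, conditionally on samples $0,1,2$. Let $\hat T$ be the selected candidate, $T$ any fixed candidate, $m=ER^{(3)}$ and $e=R^{(3)}-m$. Then
\[
\|\hat T-m\|_N^2-\|T-m\|_N^2\le2\langle e,\hat T-T\rangle_N .
\]
Since $\|\hat T-T\|_N\le\|\hat T-m\|_N+\|T-m\|_N$, it follows that
\[
\|\hat T-m\|_N\le\|T-m\|_N+2\max_{T'\ne T}\frac{|\langle e,T'-T\rangle_N|}{\|T'-T\|_N}.
\]
There are $\lesssim1$ candidates, and each ratio has second moment $\lesssim n^\kappa/(\ell N)\ll\eps^2$. Also $\|m-\Psi\|_N\ll\eps$.

The affine fit is an orthogonal projection for $\|\cdot\|_N$. On piecewise affine functions, the $L_2$ norm is at most $1+o(1)$ times $\|\cdot\|_N$, because each block has at least $\log n$ cells per side. Moreover $\Psi_x$ is piecewise affine up to an error $\lesssim b^{\alpha\wedge2}\ll\eps$. The final projection does not increase the error. Thus, conditionally on sample 0 or unconditionally,
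\begin{equation}\label{select}
\IMSE^{1/2}\le(1+o(1))\,(E\|T-\Psi\|_N^2)^{1/2}+o(\eps).
\end{equation}
Taking $T=SR^{(1)}$ proves (b).

For (a), condition on sample 0 and assume (\ref{pilot}). Let $T$ be the candidate given by $S$ and the choices in Lemma \ref{l3}. Define
\[
W_i=A(\theta_B)Z_i^{(1)}+\pi_B(\xi_i)\qquad(\xi_i\in B).
\]
The $W_i$ are independent. By (A3), $\Sigma(C_{x_i})=\Sigma_{\theta(x_i)}+o(1)$. Lemmas \ref{l1} and \ref{l3} and (\ref{sig}) then give
\begin{equation}\label{W}
\|EW_i-\Psi_{x_i}\|\ll\eps,\qquad
E\|W_i-EW_i\|^2=\frac{\sigma_s^2(\theta(x_i))+o(1)}{\ell f(x_i)} .
\end{equation}
By independence,
\[
E\|SW-\Psi\|_N^2=\|S\,EW-\Psi\|_N^2+\frac1N\sum_i(S^\top S)_{ii}E\|W_i-EW_i\|^2 .
\]
The vector $SW$ lies in the regression space of Step 3. If $\Pi$ is the $N\times N$ projection matrix of that step, then
\[
\|T-\Psi\|_N^2=\|\Pi\Psi-\Psi\|_N^2+\|\Pi(R^{(2)}-\Psi)\|_N^2
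\le\|SW-\Psi\|_N^2+\|\Pi(R^{(2)}-\Psi)\|_N^2 .
\]
The matrix $\Pi$ is independent of sample 2 and has rank $\lesssim n^{-2\kappa_0}h^{-p}$. So the last term has expectation
\[
\lesssim\|ER^{(2)}-\Psi\|_N^2+n^{\kappa-2\kappa_0}h^{-p}/n\ll\eps^2 .
\]
Together with (\ref{select}), this proves the bound in (a) up to an additional term $K\sup_\theta(\sigma_s^2-\sigma^2)\,n^{-1}\tr S^\top S$, with $K$ independent of $s$. The estimator does not depend on the value of $s$ used in this argument. By Lemma \ref{l2} the supremum can be made arbitrarily small.
\end{proof}

\noindent\underline{Upper bounds in Theorems \ref{t2} and \ref{t3}}

\begin{proof}
Let $\eta=(\log n)^{-5}$. Put $\lambda(\omega)=1$ for $|\omega|\le\eta$ and $\lambda(\omega)=(1-|\omega|^\alpha)_+$ otherwise. Let $\chi:[0,1]^p\to[0,1]$ be smooth, zero near the boundary and one at distance more than $\eta$ from it, with derivatives of each fixed order $\lesssim1$. For a bandwidth $\delta$, let $F$ be the discrete Fourier multiplier $\lambda_j=\lambda(2\pi\delta j)$ on the grid. Let $\Pi_\delta$ project on polynomials of degree $\alpha$ on the $\delta$-blocks. The list $\mathcal S$ consists of
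\[
S=F\chi+(1-\chi)\Pi_\delta ,
\]
with $\delta\in[2b,1/3]$ on a geometric grid of ratio $1+1/\log n$.

Fix $t>0$ and take $\delta=(t+o(1))h$. The diagonal entries of $F^\top F$ equal $(J+o(1))\delta^{-p}/N$. The squared Frobenius norm of $(1-\chi)\Pi_\delta$ is $O(\eta h^{-p})$. Hence $\tr S^\top S=O(h^{-p})$, and the variance part of $\mathcal R(S)$ is $(v_{\rm eff}Jt^{-p}+o(1))\eps^2$.

The bias is $(F-1)\chi\Psi+(1-\chi)(\Pi_\delta-1)\Psi$. The H\"older norm of $\Psi_x$ is $O(\log^2n)$, so the second term has norm $O(\sqrt\eta\,\eps\log^2n)=o(\eps)$. The periodic function $g=\chi\Psi$ is uniformly within $\lesssim b^\alpha\ll\eps$ of a de la Vall\'ee Poussin mean of degree less than $1/(2b)$. For such trigonometric polynomials the grid norm equals the $L_2$ norm. So the first term has norm at most
\[
\Big(\sum_j(1-\lambda_j)^2\|\hat g_j\|^2\Big)^{1/2}+o(\eps).
\]
Now $D^\alpha g=\chi D^\alpha(\Psi-\psi^0\circ\theta_0)+g_1$, where $g_1$ is periodic with Lipschitz constant $\lesssim1$. The multiplier $(1-\lambda_j)|2\pi j|^{-\alpha}$ is at most $\delta^\alpha$ and vanishes for $|2\pi j|\le\eta/\delta$. The last display is therefore at most $\delta^\alpha(\sqrt Q+o(1))$. We obtain
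\[
\mathcal R(S)\le(Qt^{2\alpha}+v_{\rm eff}Jt^{-p}+o(1))\,\eps^2 .
\]
Under (\ref{cond}), Theorem \ref{t1}(a) now gives the upper bound for $r_n^{\rm unknown}$.

If $C^*$ is known, let $\tilde\theta_i$ minimize $|q^*(\theta)-\tilde\mu(x_i)|$ and put
\[
W_i=\psi^*(\tilde\theta_i)+A(\tilde\theta_i)\{Z_i^{(1)}-q^*(\tilde\theta_i)\}.
\]
Since $|\tilde\theta_i-\theta(x_i)|\lesssim\eps$ and $\eps^{\gamma\wedge2}\ll\eps$, (\ref{W}) holds without (\ref{cond}). Extend $SW$ as in Step 4 and let $s\to\infty$. This bounds $r_n^{\rm known}$.

For tau and rho, the covariance argument of Lemma \ref{l1} gives $\operatorname{Var}R_i^{(1)}=(\sigma^2_{\rm np}(\theta_0(x_i))+o(1))/(\ell f(x_i))$. Theorem \ref{t1}(b) and the same calculation give the upper bound in Theorem \ref{t3}.
\end{proof}

\noindent\underline{Lower bounds in Theorems \ref{t2} and \ref{t3}}

\medskip
We follow the van Trees approach to Pinsker's bound (Belitser and Levit, 1995).

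\begin{lemma}\label{l4}
Let $P_{x,z}$, for $x\in[0,1]^p$ and $z$ near $0$ in a Euclidean space, be laws whose root densities are $C^1$ in $(x,z)$ into $L_2$. Suppose that the Fisher information $\mathcal I(x)$ for $z$ at $0$ is nonsingular, and that the target $\psi(x,z)$ of $P_{x,z}$ is $C^\infty$. With $\dot\psi=\partial_z\psi(x,0)$, put $v=\int\tr(\dot\psi\,\mathcal I^{-1}\dot\psi^\top)/f$. Consider the laws $P_x=P_{x,z(x)}$, where $z$ is smooth on $\R^p$ and
\begin{equation}\label{z}
\|D^rz\|_\infty\le(\log n)^{4/5}h^{\alpha-r}\ \ (0\le r\le\alpha),\qquad
\int\|D^\alpha\{\psi(x,z(x))-\psi(x,0)\}\|^2dx\le Q .
\end{equation}
The minimax IMSE over these laws is at least $(\mathsf P(v)+o(1))\eps^2$.
\end{lemma}

\begin{proof}
We may assume $v>0$. Let $J_1=(2\pi)^{-p}\int|\omega|^\alpha(1-|\omega|^\alpha)_+d\omega$, and define $t_0$ by $vJ_1t_0^{-2\alpha-p}=Q$. Fix $t>t_0$ and a small $\eta>0$. Choose a matrix function $B\in C_c^\infty(\R^p)$ that is within $\eta$ of $(f\mathcal I)^{-1/2}$ on the cube and satisfies $\|fB^\top\mathcal IB\|\le1+\eta/2$ there. Put $L=\dot\psi B$ and $v_\eta=\int\tr L^\top L$. Then $v_\eta\to v$ as $\eta\to0$.

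Let $(e_j)_{j\in\mathbb Z^p}$ be the real trigonometric basis, let $\omega_j=2\pi thj$, and put
\[
\zeta(x)=\sum_{\eta\le|\omega_j|<1}s_j\zeta_je_j(x),\qquad s_j^2=n^{-1}(|\omega_j|^{-\alpha}-1).
\]
The coordinates of the $\zeta_j$ are i.i.d., with a smooth density supported on a compact interval, mean zero, variance one and Fisher information at most $1+\eta$. Always $\|\zeta\|_2\le K\eps$. Set $z=B\,T(\zeta)$, where $T$ is smooth, $1$-Lipschitz and equal to the identity near $0$. If the range of $T$ is small enough, the Fisher information matrix of the sample for the coefficients $s_j\zeta_j$ is at most $(1+\eta)n$ times the identity.

By Hoeffding's inequality on a polynomially fine grid, $\|D^r\zeta\|_\infty\le(\log n)^{3/4}h^{\alpha-r}$ for $r\le\alpha$ with probability tending to one. On this event $z=B\zeta$, and the remainder $\psi(x,z(x))-\psi(x,0)-L\zeta$ is $\lesssim\eps^2$, with $\alpha$th derivatives $\lesssim\eps$. The quadratic form $\int\|D^\alpha(L\zeta)\|^2$ has mean
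\[
v_\eta\sum_js_j^2|2\pi j|^{2\alpha}+o(1)\le v_\eta J_1t^{-2\alpha-p}+o(1),
\]
which stays below $Q$ by a fixed amount for small $\eta$. As a form in the $\zeta_j$ it has bounded trace and operator norm $O(h^p)$, so its variance tends to zero. Thus (\ref{z}) holds with probability tending to one.

Given an estimator, project $\hat\Psi-\psi(\cdot,0)$ on the compact convex set of possible values of $L\zeta$, and call the result $L\hat\zeta$. Then $\|L\hat\zeta-L\zeta\|_2$ is always $O(\eps)$, and on the preceding events it is at most $\|\hat\Psi-\Psi\|_2+o(\eps)$. So the maximal risk is at least $E\|L\hat\zeta-L\zeta\|_2^2-o(\eps^2)$.

By the matrix van Trees inequality (Gassiat and Stoltz, 2024), the mean square error matrix of any estimator of the coefficients dominates the inverse of the sum of the average sample information and the prior information. Using $e_j^2+e_{-j}^2=2$, we get
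\[
E\|L\hat\zeta-L\zeta\|_2^2\ge\frac{v_\eta}{1+\eta}\sum_j\frac1{n+s_j^{-2}}
=\frac{v_\eta}{(1+\eta)n}\sum_{\eta\le|\omega_j|<1}(1-|\omega_j|^\alpha).
\]
Divide by $\eps^2$ and let $n\to\infty$, $\eta\to0$ and $t\downarrow t_0$. The limit is
\[
v(J+J_1)t_0^{-p}=vJt_0^{-p}+Qt_0^{2\alpha}\ge\mathsf P(v).\qedhere
\]
\end{proof}

Let $a_1,a_2,\dots$ be linearly independent functions with dense span in $C_c^\infty(0,1)$. In both applications, $P_{x,z}$ has margins $F_j(y)=y+\sum_{l\le m}z_{jl}a_l(y)$ on $[0,1]$. The change of margins acts on root densities by isometries of $L_2$ that are strongly continuous in $z$, so (R1) and (R2) give the required differentiability. The score for $z_{jl}$ is a marginal score. Its conditional mean is $a_l'$ given $U_j$ and zero given the other coordinate. Scores of copula parameters have both conditional means zero. Hence the information matrices below are nonsingular.

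\begin{proof}[Lower bound in Theorem \ref{t2}]
Give $P_{x,z}$ the copula $C^0_{\theta_0(x)+z'}$, where $z'\in\R^k$ is a further part of $z$. By (\ref{z}) and the chain rule, the laws in Lemma \ref{l4} belong to $\mathcal P_n(C^0)$ for large $n$. As $m\to\infty$, the marginal scores span $\mathcal T_{\theta_0(x)}$, so $\tr(\dot\psi\,\mathcal I^{-1}\dot\psi^\top)$ increases to $\sigma^2(\theta_0(x))$. By monotone convergence, $\liminf\eps^{-2}r_n^{\rm known}\ge\mathsf P(v_{\rm eff})$. Finally, $r_n^{\rm unknown}\ge r_n^{\rm known}$.
\end{proof}

\begin{proof}[Lower bound in Theorem \ref{t3}]
Give $P_{x,z}$ the copula density
\[
c^0_{\theta_0(x)}+\sum_{l,l'\le m}z'_{ll'}d_{ll'},\qquad d_{ll'}(u)=a_l'(u_1)a_{l'}'(u_2).
\]
Since $\theta_0$ is an embedding, there is a smooth compactly supported $\iota:\R^k\to\R^p$ with $\iota(\theta_0(x))=x$ on the cube. For $z(\cdot)$ as in (\ref{z}), define
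\[
c^*_\theta=c^0_\theta+\sum_{l,l'\le m}z'_{ll'}(\iota(\theta))\,d_{ll'} .
\]
The $d_{ll'}$ have compact support and zero margins, so these are copula densities for large $n$. They satisfy $C_x=C^*_{\theta_0(x)}$. Since $1<\gamma\le\alpha$, the difference $c^*-c^0$ has $C^1$ norm $\lesssim h^{\alpha-1}\ll1$ and $\gamma$-H\"older norm $O((\log n)^{4/5})$. Thus each law in Lemma \ref{l4} belongs to $\mathcal P_n(C^*)$ for an admissible family $C^*$.

It remains to compute $v$. Fix $x$, and write $c$ and $\varphi$ for $c^0_{\theta_0(x)}$ and $\varphi_{\theta_0(x)}$. By the formulas for $\varphi$, the derivative of the target in direction $d_{ll'}$ is $\int\varphi\,d_{ll'}$. Integration by parts shows that $\varphi$ is orthogonal to the marginal scores. Hence $\tr(\dot\psi\,\mathcal I^{-1}\dot\psi^\top)$ is the mean squared norm of the projection of $\varphi$ on the span of all the scores.

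These spans become dense among the centered functions in $L_2(c)$ as $m\to\infty$. Indeed, let a centered $e$ be orthogonal to all of them. Orthogonality to the $d_{ll'}/c$ gives $\partial_1\partial_2e=0$ in the sense of distributions. So $e=e_1(u_1)+e_2(u_2)$, with locally square integrable summands. On the strip where $u_1$ lies in the support of $a_l$, $e_1$ is in $L_2(c)$, and hence so is $e_2$. By Fubini's theorem,
\[
0=\int e\,\partial_1(a_lc)=\int e_1a_l'\qquad\text{for all }l .
\]
Thus $e_1$ is constant. Likewise $e_2$ is constant, and $e=0$.

By monotone convergence $v\uparrow v_{\rm np}$ as $m\to\infty$, and Lemma \ref{l4} completes the proof.
\end{proof}

\end{document}
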